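# The Value of Communication in Decentralized Adaptive Sensing: A Sharp Law for Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ identical agents that choose measurements adaptively for $T$ rounds while exchanging messages over a graph. Their data are then pooled to decide among finitely many hypotheses. We ask how much the messages sent during sensing can improve the error exponent per measurement. For finite models with positive likelihoods, we give a single-letter formula for the optimal exponent of a large team that does not communicate. We then take any sequence of bounded-degree graphs and let $N\to\infty$ before $T\to\infty$. The supremum over models of the factor gained by communicating is exactly $1+\theta$, where $\theta$ is the limiting fraction of agents that lie in expanders of linear size. In this regime, unlimited local messaging gains nothing on rings, grids, or planar graphs. For binary queries with symmetric noise, the centralized exponent is attained for every query library and noise level if and only if every cut into two linear-size parts has linearly many edges. For $M\ge3$ ordered targets and threshold queries, the optimal exponent is $\mathsf J\big(1/(4\cos^2\frac{\pi}{2M})\big)$ on a ring and $\mathsf J(1/3)$ on an expander, where $\mathsf J$ is the Chernoff function of the sensor.

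## 1 Introduction

Communication serves two purposes in an adaptive sensing network. It collects the evidence for the final decision, and it tells each agent what to measure next. Collection can wait until sensing has ended. Coordination cannot, so its value should depend on the graph.

Tsiligkaridis (2026) proved reliability certificates for arbitrary adaptive policies under log-linear belief pooling. There the graph is fixed, and mixing contributes a bounded offset that disappears from the exponent as the horizon grows. The offset depends on the size of the network, however. This leaves open the regime of many sensors and a sensing window too short for a message to cross the graph. What is the best exponent in that regime, and which graphs make coordination useful?

We show that topology then enters the exponent itself, through expansion at the scale of the whole network. On a long ring, agents may share everything they know with an unbounded number of nearby agents, and the exponent is still that of agents who never speak. On an expander, for binary queries, belief pooling approaches the exponent of a central controller within a number of rounds that does not depend on $N$.

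**Contributions.** All results concern identical sensors, finite models with positive likelihoods, and a final decision based on all the data.

1. **The exponent without communication.** We give a single-letter formula $E_{\rm sil}$ for large silent teams, and a finite-time converse for every graph and protocol (Theorem 1).
2. **The exact worst-case value of communication.** For every bounded-degree graph sequence, with $N\to\infty$ first, the exponent lies between $E_{\rm sil}$ and $(1+\theta)E_{\rm sil}$. The factor $1+\theta$ is best possible for each sequence (Theorem 2).
3. **The networks that lose nothing.** In the same limit, we characterize the sequences that attain the centralized exponent for all binary query models (Theorem 3).
4. **Closed forms.** We compute both exponents for thresholds and axis-parallel cuts (Proposition 3). On rings and tori, the change from one to the other occurs when $T$ is comparable to the diameter (Corollary 1).

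## 2 Related Work

**Controlled sensing.** Nitinawarat et al. (2013) found the open-loop exponent and bounded the adaptive one. Komiyama et al. (2022) characterized the adaptive exponent by a limit of batched problems. Vijayan (2025) identified it with the value of a differential game and proposed a policy based on approachability. The function $H$ below is the Hamiltonian of that game. For unrestricted binary queries, the centralized exponent is Berlekamp's (1964) zero-rate feedback exponent. All these works have a single controller.

**Detection over networks.** Log-linear pooling with fixed observation laws is analyzed by Nedić et al. (2017) and Lalitha et al. (2018). For such laws on a fixed graph, Carpentiero et al. (2026) show that optimal decentralized decisions lose a constant factor in error probability. Tsitsiklis (1988) introduced the limit of many sensors, each using a rule chosen in advance. Tay (2012) showed that, for two hypotheses, feedback does not improve the exponent in several fusion architectures.

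**Collaborative exploration.** Hillel et al. (2013) and Tao et al. (2019) trade rounds of global communication against speedup in best-arm identification. Their bounds are worst-case over growing instances and do not involve a graph.

| Work | Adaptive sensing | Network | Role of the graph |
|---|---|---|---|
| Tsitsiklis (1988) | no | many isolated sensors | none |
| Vijayan (2025) | yes | one controller | none |
| Carpentiero et al. (2026) | no | fixed graph | exact prefactor |
| Tsiligkaridis (2026) | yes | fixed graph | stationary weights, bounded offset |
| This work | yes | growing graphs | sharp factor in the optimal exponent |

## 3 Adaptive Sensing on a Large Network

A *model* consists of hypotheses $[M]$ with $M\ge2$, a finite action set $\mathcal Q$, and kernels $p(y\mid m,q)>0$ on a finite alphabet. Every two hypotheses differ under some action. Put $b=\max\log(1/p(y\mid m,q))$. The *loss vector* of an observation is $(-\log p(y\mid m,q))_m\in[0,b]^M$.

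The agents are the $N$ vertices of an undirected graph $G$. In each of $T$ rounds, every agent selects an action, receives an observation, and sends arbitrary messages to its neighbors. Given the hypothesis, the past, and the selected actions, the observations are independent with laws $p$. Policies may depend on the model, on $G$ and $T$, and on shared randomness.

After round $T$, a decision is made from all the data. Maximum likelihood is optimal, and on a connected graph the agents can compute it by averaging their losses once sensing has stopped. Let $P^*(G,T)$ be the least error probability under the uniform prior, and define

$$E(G,T)=-\frac{\log P^*(G,T)}{NT}.$$

For a graph sequence $(G_N)$, put

$$\underline E=\liminf_{T\to\infty}\liminf_{N\to\infty}E(G_N,T),\qquad \overline E=\limsup_{T\to\infty}\limsup_{N\to\infty}E(G_N,T).$$

**Binary queries.** In a *binary query model*, $\mathcal Q$ is a family of maps $[M]\to\{0,1\}$ that separates every pair. Each answer is flipped with probability $\epsilon\in(0,\frac12)$. The Chernoff function

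$$\mathsf J(\alpha)=-\log\big[(1-\epsilon)^{1-\alpha}\epsilon^{\alpha}+\epsilon^{1-\alpha}(1-\epsilon)^{\alpha}\big]$$

is strictly concave, symmetric about $\frac12$, and zero at $0$.

## 4 What Communication Is Worth

**Notation.** For a probability vector $w$ on $[M]$, let

$$h_q(w)=-\log\sum_y\prod_m p(y\mid m,q)^{w_m},\qquad H(w)=\max_q h_q(w).$$

Choose a Chernoff parameter for each pair of hypotheses, that is, numbers $s_{mm'}\ge0$ with $s_{mm'}+s_{m'm}=1$. Let $w^{mm'}$ put mass $s_{mm'}$ on $m$ and $s_{m'm}$ on $m'$. Let $\mathcal W_s$ be the convex hull of these $\binom M2$ vectors. The *silent exponent* is

$$E_{\rm sil}=\max_s\ \min_{w\in\mathcal W_s}H(w).\tag{1}$$

It is positive, because $H$ vanishes only at point masses and $\mathcal W_s$ contains none when $s\equiv\frac12$.

### 4.1 Finite-time bounds

**Theorem 1 (Silent sensing and a converse for every graph).** *Fix any model, $G$, and $T$.*

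*(a) A policy that sends no messages shows that*

$$E(G,T)\ge E_{\rm sil}-b\sqrt{\frac{\log M}{T}}-\frac{2\log M}{NT}.$$

*(b) Let $C_0,C_1,\dots,C_k$ be disjoint, possibly empty, vertex sets at pairwise distance at least $T$. Let $B$ be the set of remaining vertices. Then*

$$E(G,T)\le\Big(1+\frac{|C_0|}N\Big)E_{\rm sil}+\frac bN\bigg(|B|+\Big(\sum_{j\ge1}|C_j|^2\Big)^{1/2}\bigg)+\frac{1+\log M+2\log(2bNT+2)}{NT}.$$

On the edgeless graph, take $C_0=\emptyset$ and let the other sets be singletons. Then $E(G,T)\to E_{\rm sil}$ whenever $N,T\to\infty$, so (1) is the exact exponent of a large silent team. Taking $C_0$ to be all vertices shows that no network exceeds $2E_{\rm sil}$ asymptotically.

**Proof idea.** Freezing the observations in $B$ turns the sets $C_j$ into independent experiments. When these are all small, the log-likelihood ratio of each pair concentrates under every tilted law. One Chernoff parameter per pair then governs the error, which gives (1). The large team $C_0$ need not concentrate. A convexity argument in the plane shows that it is worth at most a silent team of twice its size. Complete proofs are in Appendix A.

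### 4.2 The sharp factor for every graph sequence

For $\delta\in(0,1)$, delete at most $\delta N$ edges of $G_N$ so as to minimize the fraction of vertices in components larger than $\delta N$. Call this minimum $\theta_N(\delta)$. It is nondecreasing as $\delta$ decreases. The *expander mass* of the sequence is

$$\theta=\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\theta_N(\delta)\in[0,1].$$

Appendix A.4 shows that at least $\theta_N(\delta)N$ vertices can be covered by disjoint expanders of linear size. Conversely, deleting a vanishing fraction of edges cannot break up such an expander.

**Theorem 2 (The value of communication).** *For every sequence of bounded-degree graphs and every model,*

$$E_{\rm sil}\le\underline E\le\overline E\le(1+\theta)E_{\rm sil}.$$

*For every such sequence,*

$$\sup_{\text{models}}\ \overline E/E_{\rm sil}=1+\theta,$$

*and binary query models suffice to approach the supremum. In particular, $\overline E=E_{\rm sil}$ for all models if and only if $\theta=0$.*

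Rings and grids of fixed dimension have $\theta=0$. So do bounded-degree planar graphs, by repeated use of their $O(\sqrt N)$ separators (Lipton and Tarjan, 1979). Good local connectivity is not enough: $\sqrt N$ expanders of size $\sqrt N$, joined in a cycle by single edges, also have $\theta=0$. Attaching a path to an expander produces any value in $[0,1]$.

## 5 Reaching the Centralized Exponent

For a binary query model, define

$$\operatorname{bal}_q(w)=\min\{w(q=0),\,w(q=1)\},\qquad \operatorname{bal}(w)=\max_q\operatorname{bal}_q(w),$$

so that $h_q(w)=\mathsf J(\operatorname{bal}_q(w))$. Our centralized benchmark is

$$E_{\rm cen}=\mathsf J(\beta),\qquad \beta=\min_w\max\{\|w\|_\infty,\operatorname{bal}(w)\}\in[\tfrac1M,\tfrac12].$$

For unrestricted queries and $M\ge3$, this is Berlekamp's exponent $\mathsf J(1/3)$.

Let $A$ be a symmetric stochastic matrix supported on the edges of $G$ and the diagonal. Suppose its norm $\rho$ on zero-sum vectors is less than one. Starting from uniform beliefs, the agents use log-linear pooling:

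$$\mu_{i,t}(m)\propto\prod_j\big[\mu_{j,t-1}(m)\,p(Y_{j,t}\mid m,q_{j,t})\big]^{A_{ij}}.$$

Under *tempered bisection*, agent $i$ selects the query that maximizes $\operatorname{bal}_q$ for the distribution proportional to $\mu_{i,t-1}^{\eta}$, where $\eta=\sqrt{(1-\rho)/T}$. This is generalized binary search (Nowak, 2011) applied to a flattened belief.

**Proposition 1 (Pooling, uniformly in the network size).** *For a binary query model, there is a constant $C=C(M,\epsilon)$ with the following properties.*

*(a) Every adaptive experiment with $n$ measurements has error probability at least $\exp(-nE_{\rm cen}-C\sqrt n)$.*

*(b) Pooling with tempered bisection, followed by maximum likelihood on all the data, has error probability at most*

$$\exp\Big(-NT\Big[E_{\rm cen}-\frac{C}{\sqrt{(1-\rho)T}}\Big]\Big).$$

Write $\partial X$ for the set of edges leaving a vertex set $X$. A sequence is an *asymptotic expander* if, for every $\alpha\in(0,\frac12)$,

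$$\liminf_{N\to\infty}\frac1N\min\{|\partial X|:\alpha N\le|X|\le N/2\}>0.$$

**Theorem 3 (When decentralization is free).** *Let $(G_N)$ have bounded degree. If it is an asymptotic expander, then $\underline E=\overline E=E_{\rm cen}$ for every binary query model. Otherwise, $\underline E<E_{\rm cen}$ for threshold queries on seven ordered targets and all sufficiently small $\epsilon$.*

A single bottleneck therefore causes a loss. Two equal expanders joined by one edge have $\theta=1$, yet they fall short of the centralized exponent.

The graph stops mattering once $T$ is much larger than the diameter.

**Proposition 2 (Long horizons).** *For any model and any connected $G$ with $N\ge2$, the network can simulate every centralized policy that uses at most $N(T-|\mathcal Q|\operatorname{diam}G)$ measurements.*

**Corollary 1 (Rings and tori).** *Let $G$ be a torus of fixed dimension and side $R$, and let $T\to\infty$. If $T/R\to0$, then $E(G,T)\to E_{\rm sil}$ for every model. If $T/R\to\infty$, then $E(G,T)\to E_{\rm cen}$ for every binary query model.*

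## 6 Exact Exponents for Thresholds and Spatial Cuts

**Proposition 3 (Axis-parallel cuts).** *Let the hypotheses be the points of $[S]^d$, with $S\ge2$, and let the queries be the cuts $\mathbf 1\{m_k\le u\}$. Then*

$$E_{\rm sil}=\mathsf J\bigg(\frac1{4d\cos^2(\pi/2S)}\bigg),\qquad E_{\rm cen}=\mathsf J\bigg(\frac1{1+d\min\{S-1,2\}}\bigg).$$

The first denominator is the largest Laplacian eigenvalue of the grid of hypotheses. The second is its maximum degree plus one. For thresholds ($d=1$), the exponents differ exactly when $M\ge4$. For the cube ($S=2$), they are $\mathsf J(1/2d)$ and $\mathsf J(1/(d+1))$, whose ratio tends to two.

The table evaluates the formulas at $\epsilon=1/4$ for the two target sets of Tsiligkaridis (2026). The first numerical column is that paper's certified-exploration guarantee per measurement, with every round spent on exploration.

| Targets and queries | Certified exploration | $E_{\rm sil}$ (rings, grids) | $E_{\rm cen}$ (expanders) |
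|---|---|---|---|
| 32 points, thresholds | 0.0046 | 0.1068 | 0.1272 |
| $8\times8$ grid, axis-parallel cuts only | 0.0103 | 0.0634 | 0.0905 |

## 7 Limitations

The horizon is fixed, the sensors are identical and known, and the time needed to aggregate data after sensing is not charged. Theorems 2 and 3 require bounded degree and take $N\to\infty$ first. When $\theta>0$, Theorem 2 determines the largest gain over models, and not the exponent of each model. Theorem 3 is proved only for binary queries with symmetric noise. For general kernels on bounded-degree expanders, our simulation of a central controller needs $T\gg\log N$.

## 8 Conclusion

In a large bounded-degree network of identical sensors, communication during sensing can raise the error exponent only through expanders of linear size. Without them, the optimum is the single-letter quantity (1), and silent agents attain it. With them, each agent inside an expander is worth at most two silent agents, and this bound is sharp for every graph sequence.

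## References

- Berlekamp, E. R. (1964). *Block Coding with Noiseless Feedback.* PhD thesis, MIT.
- Carpentiero, M., Scala, F., Matta, V., and Sayed, A. H. (2026). A fundamental limit in decentralized decision-making. arXiv:2609.07479.
- Freund, Y. and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55.
- Hillel, E., Karnin, Z., Koren, T., Lempel, R., and Somekh, O. (2013). Distributed exploration in multi-armed bandits. *NeurIPS.*
- Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML.*
- Kannan, R., Vempala, S., and Vetta, A. (2004). On clusterings: good, bad and spectral. *J. ACM* 51.
- Khukhro, A., Li, K., Vigolo, F., and Zhang, J. (2021). On the structure of asymptotic expanders. *Adv. Math.* 393.
- Komiyama, J., Tsuchiya, T., and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS.*
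- Lalitha, A., Javidi, T., and Sarwate, A. (2018). Social learning and distributed hypothesis testing. *IEEE Trans. Inf. Theory* 64.
- Lipton, R. and Tarjan, R. (1979). A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36.
- Mohar, B. (1989). Isoperimetric numbers of graphs. *J. Combin. Theory B* 47.
- Nedić, A., Olshevsky, A., and Uribe, C. (2017). Fast convergence rates for distributed non-Bayesian learning. *IEEE Trans. Autom. Control* 62.
- Nitinawarat, S., Atia, G., and Veeravalli, V. (2013). Controlled sensing for multihypothesis testing. *IEEE Trans. Autom. Control* 58.
- Nowak, R. (2011). The geometry of generalized binary search. *IEEE Trans. Inf. Theory* 57.
- Shannon, C., Gallager, R., and Berlekamp, E. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I. *Inform. Control* 10.
- Tao, C., Zhang, Q., and Zhou, Y. (2019). Collaborative learning with limited interaction. *FOCS.*
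- Tay, W. P. (2012). The value of feedback in decentralized detection. *IEEE Trans. Inf. Theory* 58.
- Tsiligkaridis, T. (2026). Pathwise information certificates for decentralized adaptive sensing. arXiv:2610.10362.
- Tsitsiklis, J. (1988). Decentralized detection by a large number of sensors. *Math. Control Signals Syst.* 1.
- Vijayan, S. (2025). Towards minimax optimal algorithms for active simple hypothesis testing. arXiv:2504.19014.
- Warmuth, M. and Kuzmin, D. (2008). Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR* 9.

## Appendix A: Complete Technical Proofs

### A.1 Error probability and tilting

Conditioning on the shared randomness shows that deterministic policies suffice. For such a policy, let $P_m$ be the law of all observations under $m$. Let $P_{(2)}(y)=\max_{m\ne m'}P_m(y)\wedge P_{m'}(y)$ be the second-largest likelihood. The maximum-likelihood error is $M^{-1}\sum_y(\sum_mP_m(y)-\max_mP_m(y))$, so

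$$\frac1M\sum_yP_{(2)}(y)\le P_{\rm err}\le\sum_yP_{(2)}(y).\tag{2}$$

The next lemma is a form of the tilting bound of Shannon, Gallager and Berlekamp (1967).

**Lemma 1.** *Let $a,a'$ be positive functions on a finite set. Put $Z=\log(a/a')$ and $g(s)=-\log\sum a^sa'^{1-s}$. Let $\mathbb E_s$ denote expectation under the law proportional to $a^sa'^{1-s}$. Then $g'(s)=-\mathbb E_sZ$, and for $s\in[0,1]$,*

$$\sum a\wedge a'\ge\exp\big(-g(s)-\mathbb E_s|Z|\big).$$

*If $s$ maximizes $g$ on $[0,1]$, then $\mathbb E_s|Z|$ may be replaced by $\sqrt{\operatorname{Var}_sZ}$.*

*Proof.* The formula for $g'$ is direct. We have $a\wedge a'=a^sa'^{1-s}\exp(-sZ^+-(1-s)Z^-)$, and Jensen's inequality gives the first bound. At a maximizer, $\mathbb E_sZ\le0$ if $s>0$, and $\mathbb E_sZ\ge0$ if $s<1$. Hence $sZ^++(1-s)Z^-\le|Z-\mathbb E_sZ|$, which gives the second bound. ∎

### A.2 Proof of Theorem 1(a)

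Each agent runs exponential weights (Freund and Schapire, 1997) over pairs of hypotheses. Let $s$ attain (1). For the agent's own cumulative loss vector $x$, put

$$F(x)=-\frac1\eta\log\sum_{m<m'}\exp(-\eta\,w^{mm'}\!\cdot x).$$

The gradient $w=\nabla F(x)$ lies in $\mathcal W_s$, so the agent can select $q$ with $h_q(w)\ge E_{\rm sil}$. For the next loss vector $\ell$, Hoeffding's lemma gives $F(x+\ell)\ge F(x)+w\cdot\ell-\eta b^2/8$. Since $\sum_ye^{-w\cdot\ell(y)}=e^{-h_q(w)}$,

$$\sum_ye^{-F(x+\ell(y))}\le e^{-F(x)-E_{\rm sil}+\eta b^2/8}.$$

Iterate, using $F(0)\ge-2\eta^{-1}\log M$ and $F(x)\le w^{mm'}\cdot x$. With $\eta=4b^{-1}\sqrt{\log M/T}$, the laws $P_m^{\rm one}$ of one agent's observations satisfy, for every pair,

$$\sum (P_m^{\rm one})^{s_{mm'}}(P_{m'}^{\rm one})^{s_{m'm}}\le\exp\big(-TE_{\rm sil}+b\sqrt{T\log M}\big).$$

The agents are independent, so $\sum P_m\wedge P_{m'}$ is at most the $N$th power of the right side. Sum over pairs and apply (2). ∎

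### A.3 Proof of Theorem 1(b)

**Step 1: independent teams.** An agent's action in round $t$ depends only on earlier observations made within distance $t-1<T$. Freeze all observations in $B$ at one fixed symbol. The actions in $C_j$ then depend only on earlier observations in $C_j$. Thus $C_j$ runs its own adaptive experiment with $T|C_j|$ measurements and laws $P^j_m$. On transcripts with the frozen values,

$$P_m(y)\ge e^{-bT|B|}\prod_{j=0}^kP_m^j(y_{C_j}).\tag{3}$$

Put $\Lambda=-\log P_{\rm err}-\log M-bT|B|$. By (2) and (3), every pair satisfies

$$\sum\Big(\prod_jP_m^j\Big)\wedge\Big(\prod_jP_{m'}^j\Big)\le e^{-\Lambda}.\tag{4}$$

Define $\Gamma_j(w)=-\log\sum\prod_m(P_m^j)^{w_m}$. This function is concave by Hölder's inequality. Summing out the observations from last to first gives

$$\Gamma_j(w)\le T|C_j|\,H(w).\tag{5}$$

**Step 2: the small teams concentrate.** Fix a pair $m,m'$. Let $w(s)$ put mass $s$ on $m$ and $1-s$ on $m'$, and set $f(s)=\sum_{j\ge1}\Gamma_j(w(s))$. Let $Q,Q'$ be the joint laws of teams $1,\dots,k$ under $m,m'$.

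These teams remain independent under every tilted law, and the log-likelihood ratio of team $j$ is at most $bT|C_j|$ in absolute value. The standard deviation in Lemma 1 is therefore at most

$$\sigma=bT\Big(\sum_{j\ge1}|C_j|^2\Big)^{1/2}.$$

For $u\in\mathbb R^2$, write $u[s]=su_1+(1-s)u_2$. Lemma 1 gives

$$\sum(e^{-u_1}Q)\wedge(e^{-u_2}Q')\ge\exp\Big(-\max_{s\in[0,1]}\{u[s]+f(s)\}-\sigma\Big).\tag{6}$$

**Step 3: the large team counts at most twice.** Partition the outcomes of team $0$ into bins according to $\lfloor\log(P^0_m/P^0_{m'})\rfloor$. There are at most $K=2bNT+2$ nonempty bins. Give each the point

$$u=\big(-\log P^0_m(\text{bin}),\,-\log P^0_{m'}(\text{bin})\big)\in[0,\infty)^2.$$

The two conditional laws on a bin agree within a factor $e$. The bin therefore contributes at least $e^{-1}$ times the left side of (6) to the sum in (4). With $\Lambda'=\Lambda-\sigma-1$, every bin satisfies

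$$\max_s\{u[s]+f(s)\}\ge\Lambda'.$$

Let $v$ lie in the convex hull of the bin points. Moving from $v$ in direction $(-1,-1)$ to the boundary of this polygon shows that $v$ dominates, coordinatewise, a convex combination of two bin points. One of the two coefficients is at least $\frac12$, and all coordinates are nonnegative. Hence $2v$ dominates a bin point, and

$$\min_v\max_s\{2v[s]+f(s)\}\ge\Lambda'.$$

The objective is continuous, affine in $v$, and concave in $s$. By the minimax theorem, a single $s$ satisfies $2u[s]+f(s)\ge\Lambda'$ for all bins. Hölder's inequality within each bin gives

$$e^{-\Gamma_0(w(s))}\le\sum_{\text{bins}}e^{-u[s]}\le Ke^{-(\Lambda'-f(s))/2}.$$

Thus $\Gamma:=2\Gamma_0+\sum_{j\ge1}\Gamma_j$ is at least $\Lambda'-2\log K$ at $w(s)$.

**Step 4: all pairs together.** For each unordered pair, let $s_{mm'}$ be the parameter from Step 3. By concavity, $\Gamma\ge\Lambda'-2\log K$ on all of $\mathcal W_s$. By (5), $\Gamma\le T(N+|C_0|)H$. Minimizing over $\mathcal W_s$ gives

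$$\Lambda'-2\log K\le T(N+|C_0|)E_{\rm sil}.$$

Substituting the definitions of $\Lambda'$ and $K$ completes the proof. ∎

### A.4 Proof of Theorem 2

Let $D\ge1$ bound the degrees. The lower bound follows from Theorem 1(a).

**Upper bound.** Fix $T$ and $\delta$, and delete edges attaining $\theta_N(\delta)$. Let $B$ consist of the vertices within distance $T$ of an endpoint of a deleted edge, so $|B|\le2\delta N(D+1)^T$. Let $C_0$ be the union of the components larger than $\delta N$, and let $C_1,C_2,\dots$ be the other components, in each case with $B$ removed.

These sets are at pairwise distance at least $T$ in $G_N$, and $\sum_{j\ge1}|C_j|^2\le\delta N^2$. Theorem 1(b) gives

$$\limsup_NE(G_N,T)\le(1+\theta)E_{\rm sil}+b\big(2\delta(D+1)^T+\sqrt\delta\big).$$

Let $\delta\to0$.

**Sharpness.** We use Propositions 1 and 3, whose proofs do not depend on this theorem.

Say that a vertex set $U$ has *expansion $c$* if every $X\subset U$ with $|X|\le|U|/2$ sends at least $c|X|$ edges to $U\setminus X$. By Cheeger's inequality (Mohar, 1989), the Laplacian $\mathsf L$ of the induced graph then has second-smallest eigenvalue at least $c^2/(2D)$. Thus $A=I-\mathsf L/(2D)$ satisfies

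$$1-\rho\ge c^2/(4D^2).\tag{7}$$

Fix $\delta$ and put $c=\delta/(1+\log_2(1/\delta))$. We cut recursively, as in Kannan et al. (2004). While a part larger than $\delta N$ lacks expansion $c$, split off a violating set $X$ and charge $c$ to each of its vertices. The part containing a charged vertex at least halves, so each vertex is charged at most $1+\log_2(1/\delta)$ times. At most $\delta N$ edges are cut in total. The final parts larger than $\delta N$ therefore have expansion $c$ and cover at least $\theta_N(\delta)N$ vertices.

Pass to a subsequence on which the number $k$ of large parts is constant and their relative sizes converge to $p_1,\dots,p_k\ge\delta$, with

$$p:=\sum_{j\ge1}p_j\ge\limsup_N\theta_N(\delta).$$

Put $p_0=1-p$. For a large number $r$, let $d_0=\lceil p_0r\rceil$, let $d_j=\lceil2p_jr\rceil$ for $j\ge1$, and let $d=\sum_{j\ge0}d_j$. Take the model of Proposition 3 on $[2]^d$, with $\epsilon=1/4$.

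Split the coordinates into blocks of sizes $d_0,\dots,d_k$. Large part $j$ estimates block $j$ by tempered bisection. The remaining agents estimate block $0$ silently. By a union bound, Proposition 1(b) with (7), Theorem 1(a), and Proposition 3,

$$\overline E\ge\min\Big\{p_0\,\mathsf J\Big(\frac1{2d_0}\Big),\ \min_{j\ge1}p_j\,\mathsf J\Big(\frac1{d_j+1}\Big)\Big\},$$

where the first term is omitted if $p_0=0$.

As $r\to\infty$, every term is asymptotic to $\mathsf J'(0)/(2r)$. Meanwhile,

$$E_{\rm sil}=\mathsf J(1/2d)\sim\frac{\mathsf J'(0)}{2(1+p)r}.$$

The supremum of $\overline E/E_{\rm sil}$ is therefore at least $1+p$. Let $\delta\to0$. ∎

### A.5 Proof of Proposition 1

Write $x_{(1)}\le x_{(2)}$ for the two smallest coordinates of a vector $x$.

**(a)** The argument follows Berlekamp's two-phase adversary. Let $w^*$ attain $\beta$, and put $\kappa=\mathsf J'(\beta)\in[0,b]$. Let $x^k$ be the cumulative loss vector after $k$ measurements. Stop at the first $\tau\le n$ such that

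$$x^\tau_{(2)}-x^\tau_{(1)}\ge\kappa(n-\tau).$$

Such a time exists, and the overshoot is at most $2b$.

Fix a stopped history and its two best hypotheses. Under these two hypotheses, every continuation can be simulated from $n-\tau$ answers to a query that separates them. Processing cannot decrease a sum of pointwise minima, so for a lower bound we may assume that this query is repeated.

Apply Lemma 1 with weight $s=\beta$ on the best hypothesis. Then $\mathbb E_sZ$ equals the overshoot, and $\operatorname{Var}_sZ\le b^2n$. The continuations of this history therefore contribute at least

$$\exp\big(-\beta x^\tau_{(1)}-(1-\beta)x^\tau_{(2)}-(n-\tau)\mathsf J(\beta)-2b-b\sqrt n\big)$$

to $\sum P_{(2)}$.

Since $\|w^*\|_\infty\le\beta$, we have $\beta x_{(1)}+(1-\beta)x_{(2)}\le w^*\cdot x$. Since $h_q(w^*)\le\mathsf J(\beta)$ for every $q$, the values of $\exp(-w^*\cdot x^k+k\mathsf J(\beta))$ at the children of a history sum to at least its value at that history. Its sum over stopped histories is thus at least one. Hence

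$$\sum P_{(2)}\ge\exp(-n\mathsf J(\beta)-2b-b\sqrt n),$$

and (2) finishes the proof.

**(b) Disagreement.** Write $\mu_{i,t}\propto e^{-x_{i,t}}$, where $x_{i,0}=0$ and $x_{i,t}=\sum_jA_{ij}(x_{j,t-1}+\ell_{j,t})$. The average $\bar x_t$ over agents equals the total loss divided by $N$.

Unrolling the recursion shows that, for each $m$, the vector $(x_{i,t}(m)-\bar x_t(m))_i$ has Euclidean norm at most $b\sqrt N\sum_{k\ge1}\rho^k$. So on every path, the numbers $\xi_i=\|x_{i,t}-\bar x_t\|_\infty$ satisfy

$$\frac1N\sum_i\xi_i\le\Delta:=\frac{b\sqrt M}{1-\rho}.\tag{8}$$

**Potential.** We use capped exponential weights (compare Warmuth and Kuzmin, 2008). Define

$$\psi(x)=\max_m\ \min_{w:\,w_m\le\beta}\Big[w\cdot x+\frac1\eta\sum_uw_u\log w_u\Big].$$

Then $\psi(0)\ge-\eta^{-1}\log M$. Taking $w$ to be a point mass gives $\psi(x)\le x_{(2)}$.

Let $\pi\propto e^{-\eta x}$. The bracket equals $\eta^{-1}\mathrm{KL}(w\|\pi)$ plus a term independent of $w$. If $\pi_m<\beta$, the inner minimizer is $w=\pi$. Otherwise it is

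$$w_m=\beta,\qquad w_u=\pi_u/\gamma\quad(u\ne m),\qquad \gamma=\frac{1-\pi_m}{1-\beta}\le1.$$

The minimal divergence is a nondecreasing function of $\pi_m$, so the outer maximum is attained at a mode $m$ of $\pi$. Fix this $m$ and its minimizer $w$.

Every feasible $w'$ satisfies the Pythagorean inequality $\mathrm{KL}(w'\|\pi)\ge\mathrm{KL}(w'\|w)+\mathrm{KL}(w\|\pi)$. For $\ell\in[0,b]^M$, Hoeffding's lemma then gives

$$\psi(x+\ell)-\psi(x)\ge\min_{w'}\Big[w'\cdot\ell+\frac{\mathrm{KL}(w'\|w)}\eta\Big]=-\frac1\eta\log\sum_uw_ue^{-\eta\ell_u}\ge w\cdot\ell-\frac{\eta b^2}8,\tag{9}$$

where the minimum is over all probability vectors.

**Every agent's query is nearly balanced for $w$.** Take $x=\bar x_t$. The weights $e^{-\eta x_{i,t}}$ and $e^{-\eta x}$ agree within factors $e^{\pm\eta\xi_i}$. Hence the next query $q_i$ of agent $i$ satisfies $\operatorname{bal}_{q_i}(\pi)\ge e^{-2\eta\xi_i}\operatorname{bal}(\pi)$. We claim that

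$$\operatorname{bal}_{q_i}(w)\ge e^{-2\eta\xi_i}\beta.\tag{10}$$

If $\pi_m<\beta$, then $w=\pi$, and $\operatorname{bal}(\pi)\ge\beta$ by the definition of $\beta$. This gives (10).

Otherwise $w_m=\beta$, and again $\operatorname{bal}(w)\ge\beta$. Indeed, if another coordinate is at least $\beta$, use a query that separates it from $m$. If there is none, move a little mass away from $m$, apply the definition of $\beta$, and pass to the limit.

Since $\pi\ge\gamma w$ coordinatewise, $\operatorname{bal}(\pi)\ge\gamma\beta$. The side of $q_i$ not containing $m$ therefore has $w$-mass at least $e^{-2\eta\xi_i}\beta$. The other side has $w$-mass at least $w_m=\beta$. This proves (10).

**Conclusion.** Concavity of $\mathsf J$ and (10) give $h_{q_i}(w)\ge(1-2\eta\xi_i)\mathsf J(\beta)$. Sum over the $N$ observations of one round. By (8), and by (9) applied to the average loss,

$$\sum e^{-N\psi(\bar x_{t+1})}\le\exp\Big(-N\big[\psi(\bar x_t)+(1-2\eta\Delta)\mathsf J(\beta)-\eta b^2/8\big]\Big).$$

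Iterate, and use (2) with $P_{(2)}\le e^{-N\psi(\bar x_T)}$. This yields

$$-\frac{\log P_{\rm err}}{NT}\ge\mathsf J(\beta)-\frac{\log M}{\eta T}-\eta\Big(\frac{b^2}8+2\Delta\mathsf J(\beta)\Big).$$

Substituting $\eta=\sqrt{(1-\rho)/T}$ proves the claim. The case $N=1$ is included, with $\rho=0$. ∎

### A.6 Proof of Theorem 3

**Asymptotic expanders.** We extract a large expander by a standard argument (compare Khukhro et al., 2021). Fix $\alpha\le\frac13$. There is $c>0$ such that, for large $N$, every cut with both sides of size at least $\alpha N$ has at least $cN$ edges.

Start with $U$ equal to the whole vertex set. While $U$ lacks expansion $c$, remove a violating subset from it. The removed set $W$ always satisfies $|\partial W|<cN$. If $|W|$ reached $\alpha N$, then at the first such step $|U|\ge(1-\alpha)N/2\ge\alpha N$, a contradiction.

The process therefore ends with a set $U$ of expansion $c$ and size at least $(1-\alpha)N$. Proposition 1(b) on $U$, together with (7), gives $\underline E\ge(1-\alpha)E_{\rm cen}$. Let $\alpha\to0$. Proposition 1(a) gives $\overline E\le E_{\rm cen}$.

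**Two separated teams.** Call an answer a *lie for $m$* if it differs from the noiseless answer under $m$.

**Lemma 2.** *Two teams ask $n_1\ge n_2$ threshold queries on $\{1,\dots,7\}$, each adapting deterministically to its own answers only. Put $n=n_1+n_2$ and $L=\lceil n/3-n_2/18\rceil$. Some joint transcript has at most $L$ lies for each of two hypotheses.*

*Proof.* We first establish the following fact. For an interior point $m$ and integers $a_-,a_+\ge0$, there are a sign and a transcript of team 1 with at most $a_\pm$ lies for $m\pm1$ and at most $(n_1-a_--a_+)^+$ lies for $m$.

To see this, answer truthfully for $m$ until both neighbors have accumulated at least their allowances $a_\pm$. Each answer is a lie for at most one neighbor, so this takes at least $a_-+a_+$ queries. At that moment one neighbor is exactly at its allowance. Answer truthfully for it from then on. If the moment never comes, $m$ has no lies and some neighbor is below its allowance.

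Apply the fact with $m=4$ and $a_\pm=L$. By reflection, assume that the selected neighbor is $5$. Answer team 2 truthfully for $5$, and let $u$ count its queries other than the cut between $4$ and $5$. In total, hypothesis $5$ has at most $L$ lies, and hypothesis $4$ has at most $(n_1-2L)^++n_2-u$. We are done unless

$$u<\max\{n_2-L,\ n-3L\}\le7n_2/18,$$

where we used $3L\ge n-n_2/6\ge11n_2/6$.

In that case $u\le L$. Keep the transcript of team 2. It has no lies for $5$, and at most $u$ lies for each of $6$ and $7$. Apply the fact afresh with $m=6$, $a_-=L$, and $a_+=L-u$. The selected neighbor has at most $L$ lies in total. Hypothesis $6$ has at most $\max\{u,\,n_1+2u-2L\}$. This is at most $L$, because $n_1+2u\le n-2n_2/9\le3L$. ∎

**Other sequences.** Suppose $(G_N)$ is not an asymptotic expander. Then, for some $\alpha>0$, a subsequence has cuts with $o(N)$ edges and both sides of size at least $\alpha N$.

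Fix $T$. Let $B$ consist of the $o(N)$ vertices within distance $T$ of the cut, and freeze their observations as in A.3. Two independent teams remain, with $n\le NT$ and $n_2\ge(\alpha-o(1))NT$. Lemma 2, (2), and (3) give

$$P_{\rm err}\ge\tfrac17e^{-bT|B|}\epsilon^L(1-\epsilon)^n.$$

Hence

$$\underline E\le\Big(\frac13-\frac\alpha{18}\Big)\log\frac1\epsilon+\log2.$$

By Proposition 3, $E_{\rm cen}=\mathsf J(1/3)\ge\frac13\log(1/\epsilon)-\log2$. So $\underline E<E_{\rm cen}$ whenever $\epsilon<2^{-36/\alpha}$. ∎

### A.7 Proofs of Proposition 2 and Corollary 1

**Proposition 2.** We use the queueing device of Joulani et al. (2013). Put $r=\operatorname{diam}G$. The agents forward all observations, so in round $t$ everyone knows those from rounds up to $t-r$.

Each agent runs the centralized policy on these common samples. It serves each request with the next unused sample of the requested action, in a fixed chronological order. When a request for $q$ cannot be served, all agents play $q$ in round $t$. The successive samples of each action are i.i.d., so the simulated run has the correct law.

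Suppose the simulation never finishes. When $q$ is played for the last time, all its samples from at least $r$ rounds earlier have been used. So at most $Nr$ samples of each action remain unused. At least $N(T-|\mathcal Q|r)$ samples have then been used, a contradiction. ∎

**Corollary 1.** Suppose $T/R\to0$. Apply Theorem 1(b) with $C_0=\emptyset$ and with cubes of side $\lceil\sqrt{TR}\rceil$ separated by gaps of width $T$. Both $|B|/N$ and $\sum_j|C_j|^2/N^2$ tend to zero. Theorem 1(a) gives the matching lower bound.

If $T/R\to\infty$, use Proposition 2 to simulate the single-agent policy of Proposition 1(b). Proposition 1(a) gives the matching upper bound. ∎

### A.8 Proof of Proposition 3

**Centralized exponent.** Put $\nu=d\min\{S-1,2\}$. For any $w$, let $c$ be a coordinatewise median. At most $\nu$ of the sets $\{m:m_k>c_k\}$ and $\{m:m_k<c_k\}$ are nonempty. Each has mass at most $\frac12$, and hence at most $\operatorname{bal}(w)$. So $w_c\ge1-\nu\operatorname{bal}(w)$, which gives $\beta\ge1/(1+\nu)$.

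A cut separates a grid point from at most one of its neighbors. The uniform distribution on a point of degree $\nu$ and its neighbors therefore gives equality.

**An eigenfunction.** Put $\lambda=4d\cos^2(\pi/2S)$. We must show that

$$\max_s\min_{w\in\mathcal W_s}\operatorname{bal}(w)=1/\lambda.$$

Define

$$f(u)=\sin\frac{\pi(u-1/2)}S,\qquad a^\pm(u)=1+\frac{f(u\pm1)}{f(u)}\quad(u\in[S]).$$

On $[S]$, the function $f$ is positive and log-concave, and $a^+(u)+a^-(u)=2+2\cos(\pi/S)=\lambda/d$. Also $a^-(1)=a^+(S)=0$, and all other values of $a^\pm$ exceed one.

**Upper bound.** Fix $s$. We may assume that all its entries are positive, since otherwise $\mathcal W_s$ contains a point mass. Write $m'\sim m$ for grid neighbors, and put

$$\varphi(m)=\prod_kf(m_k),\qquad R_m=\sum_{m'\sim m}\frac1{s_{m'm}}.$$

We have $\sum_{m'\sim m}(\varphi(m)+\varphi(m'))=\lambda\varphi(m)$. By Cauchy–Schwarz on each edge,

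$$\lambda\sum_m\varphi(m)^2=\sum_{\text{edges}}(\varphi(m)+\varphi(m'))^2\le\sum_{\text{edges}}\Big(\frac{\varphi(m)^2}{s_{m'm}}+\frac{\varphi(m')^2}{s_{mm'}}\Big)=\sum_mR_m\varphi(m)^2.$$

So $R_m\ge\lambda$ for some $m$. Mix the vectors $w^{mm'}$, for $m'\sim m$, with coefficients $1/(R_ms_{m'm})$. The mixture gives each neighbor mass $1/R_m$ and puts the rest on $m$. Its balance is at most $1/R_m\le1/\lambda$.

**Lower bound.** For grid points $c$ and $m$, define

$$g_c(m)=\sum_k\big[a^+(c_k)\mathbf 1\{m_k>c_k\}+a^-(c_k)\mathbf 1\{m_k<c_k\}\big].$$

Then $g_c(m)\ge1$ for $m\ne c$. For $u<v$ in $[S]$, log-concavity gives $f(u+1)f(v-1)\ge f(u)f(v)$. This is equivalent to $1/a^+(u)+1/a^-(v)\le1$. Applying it in a coordinate where $c$ and $m$ differ gives

$$\frac1{g_c(m)}+\frac1{g_m(c)}\le1.$$

We can therefore choose $s$ with $s_{mc}\ge1/g_c(m)$ for all $m\ne c$.

For every $c$, each generator of $\mathcal W_s$ now has inner product at least one with $g_c$, whether or not its pair contains $c$. The same holds for every $w\in\mathcal W_s$. Taking $c$ to be a coordinatewise median of $w$ gives

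$$1\le w\cdot g_c\le\operatorname{bal}(w)\sum_k\big(a^+(c_k)+a^-(c_k)\big)=\lambda\operatorname{bal}(w).\qquad∎$$
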